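# IS CORRELATED LATENT NOISE MORE THAN INDEPENDENT NODE-LEVEL CORRUPTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structured latent priors are meant to make the predictions at different nodes dependent, yet the existing bounds on their effect concern one node at a time. We bound the whole joint law. Suppose that the logits of a softmax classifier are a $\sqrt K$-Lipschitz function of Gaussian noise, and that the logits of each single node are $\sqrt{K_0}$-Lipschitz. We prove that its sampled labels are exactly those of the deterministic mean-logit classifier, except on a random set of nodes that is independent of the latter labels and contains each node independently with probability $1-e^{-K_0/2}/(1+K)$. The graph, the number of nodes and the number of classes play no role. The theorem holds for every exponential-family read-out with bounded variance, and a Gaussian read-out shows that both factors are needed. We then prove that, on graphs of bounded degree, every Gaussian prior given by a strictly positive $C^2$ spectral filter can be generated exactly by message passing on independent noise, with a random depth whose tail bound does not depend on the graph. For the Gaussian Markov random field this tail is exponential at every smoothness level.

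## 1 INTRODUCTION

A stochastic node classifier perturbs the whole graph at once, through a Gaussian Markov random field (GMRF) prior (Rue & Held, 2005; Yoo et al., 2022) or through noise that its layers mix (Bergna et al., 2025). The purpose is dependence, so that related nodes are right or wrong together. Anonymous (2027) show that a node-wise decoder cannot see this dependence in any single prediction, and that a rank-$k$ damping prior moves the average prediction by $O(k/n)$ in total variation. Their Remark C.2 notes that detection AUROC, selective risk and joint coverage depend on the joint law and escape this analysis. On a synthetic task they also observe that averaging independent noise over neighbours can substitute for the prior. Two questions remain. How far can correlated noise move the joint law, and does a structured prior produce anything that message passing on independent noise cannot?

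The usual tools do not answer the first question. The total variation between joint laws typically tends to one as the graph grows. A coupling with few disagreements on average does not control where they fall, so it says little about a cluster of false alarms or any other rare joint failure. Revealing the nodes one by one also fails, because weak correlations with many revealed nodes can make the next label almost certain.

We compare correlated noise with the corruption used in node-level benchmarks, in which a random subset of nodes is overwritten. For Lipschitz logits and a read-out of bounded variance, the correlated model *is* the independent model with such a subset overwritten. The subset is an i.i.d. sample of the nodes, drawn without looking at the outputs that it corrupts, and only the values written on it are adversarial. Its density depends on an operator norm, with no assumption on rank, sign or decay of the correlations.

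Because the subset is i.i.d., each node can tell from its own randomness that it lies outside it. This answers the second question for positive smooth filters on bounded-degree graphs, including expanders. A node can certify that all long-range components of the prior leave its value unchanged, and then stop communicating.

We make three contributions. Theorem 3.1 gives the coupling, and Proposition 3.2 shows that its density cannot be improved in general, up to constants in the exponent. Corollaries 3.3 and 3.4 transfer it to well-conditioned Gaussian priors under arbitrary node-wise decoders, and to pairwise label fields under a spectral condition. Theorem 4.1 gives the exact sampler. All results concern what a model can represent at fixed weights, and none concerns training or running time.

## 2 RELATED WORK

**Comparison with Product Measures.** Transport inequalities control the expected number of disagreements in a coupling (Marton, 1996). Domination by a product measure gives more for increasing events, and it is known under conditional or finite-range hypotheses (Liggett et al., 1997) and for several positively associated models (Liggett & Steif, 2006). Theorem 3.1 needs no order on the outputs, so it applies to every event and to vector-valued nodes. Corruption at i.i.d. positions is the independent contamination model of robust statistics (Alqallaf et al., 2009), here with adversarial values.

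**Sprinkling for Gaussian Fields.** The idea of removing correlations along an interpolation while compensating with a small perturbation comes from percolation. Duminil-Copin et al. (2023) and Severo (2021) use it for connection events on $\mathbb Z^d$ and $\mathbb R^d$, relying on decay of correlations and on local surgery. Muirhead (2023) proves dimension-free decoupling inequalities for pairs of increasing events. We follow the interpolation scheme and replace the surgery by Lemma A.1, which holds for all events and uses no geometry. One step of its proof is a product-space form of the Skorokhod isometry (Nualart, 2006).

**Exact Local Sampling.** A field that each node computes exactly from independent noise within a finite random radius is called a finitary factor (van den Berg & Steif, 1999; Spinka, 2020). The closest Gaussian result we know is that of Faipeur (2024), who treats a weakly interacting GMRF on $\mathbb Z^d$ and obtains a finitary coding of a truncated model and finitely dependent approximations of the untruncated one. Our sampler combines Theorem 3.1 with four known devices: finite-range decomposition by polynomials (Bauerschmidt, 2013; Schweiger, 2022), freezing of dangerous variables (Beck, 1991; Lovett & Meka, 2015), local simulation of a random order (Nguyen & Onak, 2008), and the multishift coupler of Wilson (2000).

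## 3 WHAT CORRELATED NOISE ADDS TO THE JOINT LAW

### 3.1 Read-Outs and Overwritten Nodes

Let $\mathcal V$ be a set of $n$ nodes. A *read-out* is a family of probability laws on $\mathbb R^d$,

$$\pi_\theta(dy)=e^{\langle\theta,y\rangle-\psi(\theta)}\,\pi(dy),\qquad \theta\in\mathbb R^d,$$

with $\psi$ finite everywhere. It has *variance at most $\kappa$* if $\operatorname{tr}\mathrm{Cov}(\pi_\theta)\le\kappa$ for every $\theta$. The softmax over $d$ classes is the case in which $\pi$ is uniform on the standard basis vectors, and it has $\kappa=1$ for every $d$. The Gaussian read-out $\pi_\theta=\mathcal N(\theta,I_d)$ has $\kappa=d$.

A stochastic classifier draws a standard Gaussian vector $\xi$ of any finite dimension, computes logits $\Psi(\xi)=(\Psi_v(\xi))_{v\in\mathcal V}$, and then samples $Y_v\sim\pi_{\Psi_v(\xi)}$ independently over nodes. The map $\Psi$ may contain any prior factor, flow or message passing. We assume that, in Euclidean norms and for some $0\le K_0\le K$,

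$$\Psi\ \text{is }\sqrt K\text{-Lipschitz},\qquad \text{each }\Psi_v\ \text{is }\sqrt{K_0}\text{-Lipschitz}. \tag{1}$$

For jointly Gaussian logits, one can take $K$ to be the operator norm of their covariance and $K_0$ the largest operator norm of a diagonal block. The *mean-logit classifier* has deterministic logits and samples $Y^\circ_v\sim\pi_{\mathbb E\Psi_v(\xi)}$ independently.

We call $Y$ a *$p$-overwrite* of $Y^\circ$ if the two can be coupled with a random set $\mathcal O\subseteq\mathcal V$ so that

1. $\mathcal O$ contains each node independently with probability $p$;
2. $\mathcal O$ is independent of $Y^\circ$;
3. $Y_v=Y_v^\circ$ for every $v\notin\mathcal O$, almost surely.

The values $Y_v$ on $\mathcal O$ may depend on everything. Adding independent nodes to $\mathcal O$ shows that the property persists when $p$ increases.

### 3.2 The Coupling

**Theorem 3.1** (Correlation as independent overwriting)**.** *For every read-out of variance at most $\kappa$ and every logit map satisfying Eq. (1), $Y$ is a $p$-overwrite of $Y^\circ$ with*

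$$1-p=\frac{e^{-\kappa K_0/2}}{1+\kappa K}. \tag{2}$$

*In particular $p\le\kappa(K+K_0/2)$.*

The conclusion has no additive error. For every event $\mathcal E$,

$$\mathbb P(Y\in\mathcal E)\le\mathbb P\big(\text{some edit of }Y^\circ\text{ on }\mathcal O\text{ lies in }\mathcal E\big), \tag{3}$$

and the right side involves only independent variables. A guarantee against adversarial edits at random nodes is therefore a guarantee against every correlated noise that satisfies Eq. (1), with the same failure probability, however small. For example, if the mean-logit classifier errs at $v$ with probability $r_v$, then the error set of the stochastic classifier lies between two independent site percolations with parameters $(1-p)r_v$ and $p+(1-p)r_v$.

Both factors in Eq. (2) are needed.

**Proposition 3.2** (Optimal density)**.** *For the Gaussian read-out with $d=2$, let $p_*(K,K_0)$ be the infimum of the densities that work for every $n$ and every $\Psi$ satisfying Eq. (1). There is a universal $c>0$ such that, for all $0<K_0\le K$,*

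$$c\,\big(K_0+\log(1+K)\big)\le-\log(1-p_*)\le K_0+\log(1+2K).$$

The example behind the term $\log(1+K)$ is a rank-one perturbation of white noise. Its one-node marginals converge to those of white noise as $n\to\infty$, yet the density that it needs stays bounded away from zero. Low rank therefore hides a prior from single predictions but not from the joint law.

### 3.3 Latent Priors and Label Fields

The Gaussian read-out lets us couple the latent draws themselves, after which the decoder needs no regularity. Write $\mathcal N_d(\Sigma)$ for the law of an $n\times d$ matrix with independent $\mathcal N(0,\Sigma)$ columns.

**Corollary 3.3** (Gaussian priors)**.** *Let $\sigma^2I\preceq\Sigma_0\preceq\Sigma_1$ with $\sigma>0$, and set $K=\|\Sigma_1-\Sigma_0\|/\sigma^2$ and $K_0=\max_v(\Sigma_1-\Sigma_0)_{vv}/\sigma^2$. The rows of a draw from $\mathcal N_d(\Sigma_1)$ are a $p$-overwrite of the rows of a draw from $\mathcal N_d(\Sigma_0)$, with $1-p=e^{-dK_0/2}/(1+dK)$. The same holds for the outputs of every measurable node-wise decoder.*

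Taking $\Sigma_0=\sigma^2I$ compares any nondegenerate prior with isotropic noise. The two vectors of detection scores then agree outside $\mathcal O$, so their AUROCs differ by at most the overwritten fraction of the anomalous nodes plus that of the clean nodes. The density is small only when $dK$ is small, a restriction that Section 4 does not need.

Nonlinear logit maps also cover models that couple the labels directly (Qu et al., 2019).

**Corollary 3.4** (Pairwise label fields)**.** *Let $Y$ have one-hot labels with law proportional to $\exp(\frac12y^\top Jy+h^\top y)$, where $h$ is arbitrary and $0\preceq J\preceq\lambda I$ with $\lambda<2$. Then $Y$ is a $p$-overwrite of a vector of independent labels, with $1-p=e^{-K/2}/(1+K)$ and $K=2\lambda/(2-\lambda)$.*

The absolute row sums of $J$ may be unbounded here, so this conclusion does not follow from bounds on conditional probabilities.

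## 4 CAN MESSAGE PASSING REPLACE THE PRIOR?

### 4.1 Local Samplers

We consider graphs without isolated nodes, with normalised adjacency matrix $\hat A$ and normalised Laplacian $\tilde{\boldsymbol L}=I-\hat A$. A spectral prior is $\mathcal N(0,g(\tilde{\boldsymbol L}))$ for a filter $g$ on $[0,2]$, and the GMRF has $g(\lambda)=(1+\beta\lambda)^{-1}$. Several channels can be sampled independently.

In a *local sampler* each node holds an independent uniform seed. After $r$ rounds it sees its radius-$r$ ball with the seeds and degrees in it, and a fixed measurable rule tells it either to continue or to halt with an output. The *depth* $R_v$ is the round at which $v$ halts. The rule knows neither the graph nor its size.

### 4.2 Exact Substitution

**Theorem 4.1** (Exact sampling from independent noise)**.** *Fix $\Delta\ge2$ and a strictly positive $g\in C^2[0,2]$. There are a local sampler and a function $\eta(r)\to0$, both depending only on $g$ and $\Delta$, with the following property. On every finite or countable graph with degrees at most $\Delta$, the outputs have law exactly $\mathcal N(0,g(\tilde{\boldsymbol L}))$, and $\mathbb P(R_v>r)\le\eta(r)$ at every node. For the GMRF with any $\beta>0$ one can take*

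$$\eta(r)=C(\beta,\Delta)\,e^{-cr/(1+\beta)},$$

*where $c>0$ is universal.*

Any decoder can be placed behind this sampler. Its joint predictive law, and hence its expected loss under any objective, separable or not, is then the same as under the prior. For the GMRF the expected extra depth is bounded independently of $n$. On a Cayley graph of any finitely generated group, the theorem says that these Gaussian fields are finitary factors of an i.i.d. process.

A truncated polynomial filter gives only an approximation, and a node cannot bound the omitted part because distant Gaussian noise is unbounded. The proof instead splits the prior into components of growing range and uses Theorem 3.1 to confine the large values of each component to nodes that have flagged themselves in advance. Each node raises only finitely many flags, so it can bound all the remaining components without seeing them.

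## 5 CONCLUSION

For Lipschitz logits and a read-out of bounded variance, correlated noise changes the joint prediction no more than adversarial corruption of an i.i.d. set of nodes. On bounded-degree graphs, a positive smooth spectral prior adds no joint law beyond those that adaptive-depth message passing obtains from independent noise. Any benefit of such a prior must therefore come from depth, computation or ease of learning.

The coupling is obtained by duality and is not an efficient algorithm. Theorem 4.1 does not cover hard spectral truncations, and for general filters it does not bound the expected depth. We also do not know whether the factor $e^{-\kappa K_0/2}$ can be made polynomial in $K_0$ when $\Psi$ is linear.

## APPENDIX

## A ANALYSIS OF THE COUPLING

The proof of Theorem 3.1 rests on one inequality. It bounds the second-order effect of correlation on an event by the first-order effect of overwriting nodes. For an $nd\times nd$ matrix $M$, we write $M_{uv}$ for its $d\times d$ blocks.

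**Lemma A.1** (Correlation against influence)**.** *Let $(x_v)_{v\in\mathcal V}$ be independent, and let $s_v=s_v(x_v)\in\mathbb R^d$ be centred with $\mathbb E|s_v|^2\le\Lambda$. Let $F$ and $F_v$ be $\{0,1\}$-valued measurable functions of $x$ such that $F_v\ge F$ and $F_v$ does not depend on $x_v$. Set $a_v=F_v-F$. If $0\preceq M\preceq KI$, then*

$$\sum_{u\ne v}\mathbb E\big[F\,s_u^\top M_{uv}s_v\big]-\sum_v\mathbb E\big[a_v\,s_v^\top M_{vv}s_v\big]\le2K\Lambda\sum_v\mathbb E a_v. \tag{4}$$

*Proof.* By scaling we take $K=1$. Write $\mathbb E_v$ for integration over $x_v$ alone.

*A Boolean identity.* Checking the cases $F=1$ and $F=0$ gives $F=F_uF_v-a_ua_v$. Put $Z_v=a_vs_v$. Since $a_v^2=a_v$, the left side of Eq. (4) equals $T-\mathbb E[Z^\top MZ]\le T$, where

$$T=\sum_{u\ne v}\mathbb E\big[F_uF_v\,s_u^\top M_{uv}s_v\big].$$

*Splitting $T$.* Put $b_v=\mathbb E_va_v$ and $P_v=\mathbb E_v[Fs_v]$, neither of which depends on $x_v$. Then $F_v=\mathbb E_vF+b_v$. Also $P_v=-\mathbb E_v[(a_v-b_v)s_v]$, so Cauchy–Schwarz gives

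$$|P_v|^2\le\Lambda\,b_v(1-b_v). \tag{5}$$

For $u\ne v$, integrating over $x_u$ and $x_v$ gives

$$\mathbb E\big[(\mathbb E_uF)(\mathbb E_vF)\,s_u^\top M_{uv}s_v\big]=\mathbb E\big[(\mathbb E_vP_u)^\top M_{uv}\,\mathbb E_uP_v\big]=\mathbb E\big[P_u^\top M_{uv}P_v\big],$$

and integrating over $x_v$ gives $\mathbb E[b_v(\mathbb E_uF)s_u^\top M_{uv}s_v]=\mathbb E[b_v\,s_u^\top M_{uv}\mathbb E_uP_v]$. With $Q_v=b_vs_v$ and $\Gamma_v=\sum_{u\ne v}s_u^\top M_{uv}\mathbb E_uP_v$, we obtain

$$T=\sum_{u\ne v}\mathbb E\big[P_u^\top M_{uv}P_v+Q_u^\top M_{uv}Q_v\big]+2\sum_v\mathbb E[b_v\Gamma_v]. \tag{6}$$

Since $0\preceq M\preceq I$, Eq. (5) bounds the first sum by

$$\sum_v\mathbb E\big[|P_v|^2+|Q_v|^2\big]\le\Lambda\sum_v\mathbb E\big[b_v(1-b_v)+b_v^2\big]=\Lambda\sum_v\mathbb Ea_v. \tag{7}$$

*The cross term.* We claim that

$$\sum_v\mathbb E\Gamma_v^2\le\tfrac34\Lambda\sum_v\mathbb E|P_v|^2. \tag{8}$$

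We use two facts about $M$, namely $\|M-\frac12I\|\le\frac12$ and

$$\sum_{u\ne v}M_{vu}M_{uv}=(M^2)_{vv}-M_{vv}^2\preceq M_{vv}-M_{vv}^2\preceq\tfrac14I. \tag{9}$$

Fix $v$ and expand $\Gamma_v^2$ as a sum over pairs $u,w\ne v$. By independence, Jensen's inequality and Eq. (9), the terms with $u=w$ contribute at most

$$\Lambda\sum_{u\ne v}\mathbb E|M_{uv}P_v|^2\le\tfrac14\Lambda\,\mathbb E|P_v|^2. \tag{10}$$

For the other terms define the $d\times d$ matrices

$$N_u^v=\mathbb E_u[P_vs_u^\top]\,M_{uv}=\mathbb E_v\big[s_v(M_{vu}P_u)^\top\big],\qquad N^v=\sum_{u\ne v}N_u^v.$$

The term with $u\ne w$ is the trace of the product of $(\mathbb E_wP_v)s_u^\top M_{uv}$ and $(\mathbb E_uP_v)s_w^\top M_{wv}$. The first matrix does not depend on $x_w$ and the second does not depend on $x_u$. The expectation of the term is therefore

$$\mathbb E\operatorname{tr}\big[(\mathbb E_wN^v_u)(\mathbb E_uN^v_w)\big]=\mathbb E\operatorname{tr}\big[N_u^vN_w^v\big].$$

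As $|\operatorname{tr}(N^2)|\le\|N\|_F^2$ for every square matrix $N$, these terms sum to at most

$$\mathbb E\|N^v\|_F^2+\sum_{u\ne v}\mathbb E\|N_u^v\|_F^2. \tag{11}$$

Cauchy–Schwarz gives $\|\mathbb E_v[s_vh^\top]\|_F^2\le\Lambda\,\mathbb E_v|h|^2$ for any vector function $h$. Since $\mathbb E_v[s_vP_v^\top]=0$, we may write $N^v=\mathbb E_v[s_vh_v^\top]$ with $h=(M-\frac12I)P$. Hence

$$\sum_v\mathbb E\|N^v\|_F^2\le\tfrac14\Lambda\sum_v\mathbb E|P_v|^2.$$

Similarly, by Eq. (9),

$$\sum_v\sum_{u\ne v}\mathbb E\|N_u^v\|_F^2\le\Lambda\sum_u\sum_{v\ne u}\mathbb E|M_{vu}P_u|^2\le\tfrac14\Lambda\sum_u\mathbb E|P_u|^2.$$

These two bounds and Eqs. (10) and (11) prove Eq. (8).

*Conclusion.* By Cauchy–Schwarz, Eqs. (5) and (8), and the inequality of arithmetic and geometric means,

$$2\sum_v\mathbb E[b_v\Gamma_v]\le\sqrt3\,\Lambda\Big(\sum_v\mathbb Eb_v^2\Big)^{1/2}\Big(\sum_v\mathbb E[b_v(1-b_v)]\Big)^{1/2}\le\frac{\sqrt3}2\Lambda\sum_v\mathbb Ea_v.$$

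Substituting this and Eq. (7) into Eq. (6) proves the lemma. □

*Proof of Theorem 3.1.* We use Theorem 11 of Strassen (1965). For a nonempty closed relation between two Polish spaces, it states that laws $\mu$ and $\nu$ have a coupling supported on the relation if $\nu(U)\le\mu(\text{points related to some point of }U)$ for every open $U$. The relation "$y=y^\circ$ outside $\mathcal O$" between $(y^\circ,\mathcal O)$ and $y$ is closed. It therefore suffices to prove Eq. (3) for each open $\mathcal E\subseteq(\mathbb R^d)^{\mathcal V}$.

*The interpolating function.* Fix $q\in(0,1]$ and $\theta\in(\mathbb R^d)^{\mathcal V}$. Let $x_v=(k_v,y_v)$, where all coordinates are independent, $k_v\sim\mathrm{Bernoulli}(q)$ and $y_v\sim\pi_{\theta_v}$. Let $F(x)=1$ if some point of $\mathcal E$ agrees with $y$ at every node with $k_v=1$, and let $F(x)=0$ otherwise. For fixed $k$ this is the indicator of an open set. Let $F_v$ be $F$ with $k_v$ set to zero. Then $F_v\ge F$, $F_v$ does not depend on $x_v$, and $a_v=F_v-F$ vanishes when $k_v=0$.

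The function $\varphi(q,\theta)=\mathbb EF$ is a polynomial in $q$ and is smooth in $\theta$. Differentiating in $q$ gives

$$q\,\partial_q\varphi=-\sum_v\mathbb Ea_v.$$

Let $z_v=y_v-\mathbb Ey_v$, $C_v=\mathrm{Cov}(y_v)$ and $s_v=k_vz_v$, so that $\mathbb E|s_v|^2\le q\kappa$. Since $F$ does not depend on $y_v$ when $k_v=0$, the blocks of the Hessian in $\theta$ are

$$\nabla^2_{uv}\varphi=\mathbb E[Fz_uz_v^\top]=\mathbb E[Fs_us_v^\top]\qquad(u\ne v),$$

$$\nabla^2_{vv}\varphi=\mathbb E[F(z_vz_v^\top-C_v)]=-\mathbb E[a_vs_vs_v^\top]+C_v\,\mathbb Ea_v.$$

Suppose that $0\preceq M\preceq KI$ and $M_{vv}\preceq K_0I$ for all $v$. Lemma A.1 with $\Lambda=q\kappa$, together with $\operatorname{tr}(M_{vv}C_v)\le\kappa K_0$, gives

$$\tfrac12\operatorname{tr}(M\nabla^2\varphi)\le\kappa\big(Kq+\tfrac12K_0\big)\sum_v\mathbb Ea_v=-\kappa q\big(Kq+\tfrac12K_0\big)\,\partial_q\varphi. \tag{12}$$

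*A supermartingale.* Let $(w_t)$ be a standard Brownian motion with $w_1=\xi$, and set $\theta_t=\mathbb E[\Psi(w_1)\mid w_t]$. Then $d\theta_t=G_t\,dw_t$, where $G_t$ is the conditional expectation of the Jacobian of $\Psi$ at $w_1$. By Eq. (1), $M_t=G_tG_t^\top$ satisfies the hypotheses of Eq. (12). Let $q_t$ solve

$$\dot q_t=\kappa q_t\big(Kq_t+\tfrac12K_0\big),\qquad q_1=1.$$

By Itô's formula and Eq. (12), $\varphi(q_t,\theta_t)$ is a bounded local supermartingale, and hence a supermartingale. Therefore

$$\mathbb P(Y\in\mathcal E)=\mathbb E\varphi(1,\theta_1)\le\varphi\big(q_0,\mathbb E\Psi(\xi)\big),$$

which is Eq. (3) at density $1-q_0$. The equation for $1/q_t$ is linear and gives

$$\frac1{q_0}=e^{\kappa K_0/2}+\kappa K\int_0^1e^{\kappa K_0t/2}\,dt\le e^{\kappa K_0/2}(1+\kappa K).$$

This proves Eq. (2). The last claim follows from $1-p\ge e^{-\kappa(K+K_0/2)}$. □

*Proof of Proposition 3.2.* The upper bound is Theorem 3.1 with $\kappa=2$. For the lower bound, let $p$ be any density that works. It suffices to bound $-\log(1-p)$ by each of the two terms separately.

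*The global constant.* Take a scalar $\xi$ and $\Psi_v(\xi)=(\xi\sqrt{K/n},0)$, which satisfies Eq. (1) for large $n$. Let $\mathcal E$ be the event that every first coordinate is positive, and let $\Phi$ be the standard normal distribution function. For each $s>0$, Eq. (3) gives

$$\mathbb P\big(\xi\ge s\sqrt{n/K}\big)\,\Phi(s)^n\le\mathbb P(Y\in\mathcal E)\le\Big(\frac{1+p}2\Big)^n.$$

Letting $n\to\infty$ yields

$$\log\frac{1+p}2\ge\sup_{s>0}\Big\{\log\Phi(s)-\frac{s^2}{2K}\Big\}.$$

For small $K$, the choice $s=K\sqrt{2/\pi}$ gives $p\ge K/\pi-O(K^2)$. For $K\ge2$, the choice $s=\sqrt{2\log K}$ gives $1-p\le2(1+\log K)/K$. The supremum increases with $K$, so $-\log(1-p)\ge c'\log(1+K)$ for all $K$ and a universal $c'>0$.

*The node-level constant.* Take $n=1$ and $\Psi(\xi)=\sqrt{K_0}(\cos\xi,\sin\xi)$. Its mean $m=(\sqrt{K_0}\,e^{-1/2},0)$ lies at distance $(1-e^{-1/2})\sqrt{K_0}$ from its range. The coupling forces the law of $Y$ to dominate $(1-p)\mathcal N(m,I_2)$. Comparing the two continuous densities at $m$ gives

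$$1-p\le\mathbb E\,e^{-|\Psi(\xi)-m|^2/2}\le e^{-K_0/13}.\qquad\square$$

*Proof of Corollary 3.3.* Apply Theorem 3.1 to the Gaussian read-out with $\Psi(\xi)=\sigma^{-1}(\Sigma_1-\Sigma_0)^{1/2}\xi$, where $\xi$ is an $n\times d$ standard Gaussian matrix. Multiply $Y$ and $Y^\circ$ by $\sigma$, and add to both the same independent draw from $\mathcal N_d(\Sigma_0-\sigma^2I)$. A node-wise decoder maps equal rows to equal outputs. □

*Proof of Corollary 3.4.* We use the Gaussian linearisation of the interaction, as in Bauerschmidt & Bodineau (2019). The law of $Y$ is that of a softmax read-out of the logits $h+J^{1/2}\zeta$, where $\zeta$ has density proportional to

$$\exp\Big(-\tfrac12|\zeta|^2+\sum_v\psi\big((h+J^{1/2}\zeta)_v\big)\Big).$$

A one-hot vector has covariance at most $\frac12I$, so the negative log-density has Hessian at least $(1-\lambda/2)I$. By Caffarelli's contraction theorem (Caffarelli, 2000), a law with Hessian bound $\alpha I$ is an $\alpha^{-1/2}$-Lipschitz image of a standard Gaussian. Eq. (1) therefore holds with $K_0=K=2\lambda/(2-\lambda)$, and Theorem 3.1 applies with $\kappa=1$. □

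## B CONSTRUCTION OF THE LOCAL SAMPLER

We work on finite graphs until the last step, and we split each seed into countably many independent variables. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes.

Call a matrix $B$ with rows indexed by nodes *local of range $R\ge1$* if three conditions hold. Its columns, which we call *variables*, are assigned to nodes, with at most $2\Delta$ per node. Each column vanishes outside the radius-$R$ ball around its node. Each column is computed by a fixed rule from the radius-$2R$ ball around its node. A variable $u$ *touches* $v$ if $B_{vu}\ne0$.

**Lemma B.1** (One component)**.** *Let $B$ be local of range $R$ with $BB^\top\preceq\varepsilon I$, and let $s>0$. There is a local sampler of $Y\sim\mathcal N(0,s^2I+BB^\top)$ whose depth has a vanishing tail bound that depends only on $R$ and $\Delta$. Each node reads from its own seed a variable $W_v\sim\mathcal N(0,s^2)$ and a flag, which is raised with probability at most $3\varepsilon/(2s^2)$. Almost surely, every unflagged node satisfies*

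$$|Y_v-W_v|\le t:=4\sqrt{\varepsilon R\log\Delta}.$$

*If the absolute row sums of $B$ are at most $\ell$, a second sampler does the same with $t=4\ell\sqrt{R\log\Delta}$. For every integer $k\ge1$, its depth exceeds $CR(k+1)$ with probability at most $e^{-Rk}$, where $C$ is universal.*

*Proof.* *Freezing.* Give each variable $u$ a Brownian motion $w_u$ and an independent uniform priority. Process the variables in increasing order of priority, maintaining the sums $m_v=\sum_uB_{vu}w_u(\tau_u)$, where $\tau_u$ is the time for which $w_u$ has run. Run $w_u$ until time one, or until $|m_v|=t$ at some node that $u$ touches. Once $|m_v|=t$, every later variable that touches $v$ stops at time zero. At the end, $|m_v|\le t$ at all nodes. Call $v$ *saturated* if $|m_v|=t$, and call $u$ *unfinished* if $\tau_u<1$. Every unfinished variable touches a saturated node.

Let $\xi'_u$ be fresh standard Gaussians. By the strong Markov property, applied in the order of processing, the variables $w_u(\tau_u)+\sqrt{1-\tau_u}\,\xi'_u$ are i.i.d. standard Gaussian. Given the freezing data, adding to $m$ a centred Gaussian vector with covariance

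$$\Gamma=B\operatorname{diag}(1-\tau)B^\top\preceq\varepsilon I$$

therefore produces the law $\mathcal N(0,BB^\top)$. Join two nodes when an unfinished variable touches both, and call the connected components *clusters*. The matrix $\Gamma$ is block diagonal over the clusters.

*Clusters are small.* Optional stopping, applied to one variable at a time, gives $\mathbb E\exp(\sum_u\alpha_uw_u(\tau_u))\le e^{|\alpha|^2/2}$ for deterministic $\alpha$. Hence $\mathbb Ee^{\langle z,m\rangle}\le e^{\varepsilon|z|^2/2}$ for every $z$. A Chernoff bound and a union bound over signs show that any $k$ given distinct nodes are all saturated with probability at most

$$\big(2e^{-t^2/(2\varepsilon)}\big)^k=(2\Delta^{-8R})^k.$$

If the cluster of $v$ reaches beyond distance $4Rk$, there is a sequence of $k$ distinct saturated nodes that starts within $2R$ of $v$ and has steps of length at most $4R$. There are at most $\Delta^{5Rk}$ such sequences. This event therefore has probability at most $(2\Delta^{-3R})^k\le e^{-Rk}$.

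*Completing the draw.* Independently of the freezing data, draw the $W_v$ and raise independent flags with probability $1-e^{-K/2}/(1+K)\le\frac32K$, where $K=\varepsilon/s^2$. On each cluster $U$, Corollary 3.3 with $d=1$ couples $W_U$ and the flags with a vector $Y'_U\sim\mathcal N(0,s^2I+\Gamma_{UU})$ that equals $W_U$ at unflagged nodes.

For each cluster size, the admissible couplings form a nonempty compact set whose graph, as a function of $\Gamma_{UU}$, is closed. We can thus fix a Borel choice (Kechris, 1995, Theorem 18.18). Order $U$ by fresh uniform labels, and draw $Y'_U$ from its conditional law given $W_U$ and the flags, using fresh randomness at the first node.

Given the freezing data, the clusters are independent, so $Y=m+Y'$ has the required law. At an unflagged node, $|Y_v-W_v|=|m_v|\le t$.

*Depth.* The run of a variable is determined by following chains of decreasing priority in which consecutive variables touch a common node. Each variable has at most $\Delta^{5R}$ such neighbours, so a chain of $k$ steps starts from it with probability at most $\Delta^{5Rk}/k!$. A node computes its output by exploring its cluster and the chains from the variables that touch the cluster, and it recognises when this exploration is complete. The two tail bounds and a union bound give a vanishing tail that depends only on $R$ and $\Delta$.

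*The second sampler.* Stop each $w_u$ at time one or when $|w_u|=4\sqrt{R\log\Delta}$, whichever comes first. Then $|m_v|\le t$, and no priorities are needed. The variables are unfinished independently, each with probability at most $2\Delta^{-8R}$. A cluster that reaches beyond distance $4Rk$ yields a chain of $k$ distinct unfinished variables, and there are at most $\Delta^{5Rk}$ candidate chains. This has probability at most $e^{-Rk}$. Otherwise the node explores a radius of at most $CR(k+1)$. The rest of the construction is unchanged. □

*Proof of Theorem 4.1.* *Local factors.* Let $\nabla_\pm$ have one row for each ordered pair $(v,v')$ of adjacent nodes, assigned to $v$ and equal to $e_v^\top/\sqrt{2\deg v}\pm e_{v'}^\top/\sqrt{2\deg v'}$. Then $\nabla_\pm^\top\nabla_\pm=I\pm\hat A$.

By the Markov–Lukács theorem (Kreĭn & Nudel'man, 1977), a polynomial $f$ of degree at most $2r+1$ that is nonnegative on $[0,2]$ equals $\lambda a(\lambda)^2+(2-\lambda)b(\lambda)^2$ for polynomials $a,b$ of degree at most $r$. Hence $f(\tilde{\boldsymbol L})=BB^\top$ for the local matrix

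$$B=\big[\,a(\tilde{\boldsymbol L})\nabla_-^\top,\ \ b(\tilde{\boldsymbol L})\nabla_+^\top\,\big],$$

which has range $r+1$.

*Decomposing the filter.* Jackson's theorem gives polynomials $g_j$ of degree at most $2^j$ with $\|g-g_j\|_\infty\le\delta_j:=C_g4^{-j}$. Put $\sigma^2=\frac12\min g$. For $j>j_0$, put

$$s_j^2=2^{-j},\qquad f_j=g_j-g_{j-1}+2\delta_{j-1},\qquad\text{so that}\quad0\le f_j\le\varepsilon_j:=4\delta_{j-1}.$$

When $j_0$ is large, $f_{j_0}:=g_{j_0}-\sigma^2-\sum_{j>j_0}(2\delta_{j-1}+s_j^2)$ is nonnegative, and

$$g=\sigma^2+f_{j_0}+\sum_{j>j_0}(s_j^2+f_j).$$

Generate $Y^{j_0}\sim\mathcal N(0,f_{j_0}(\tilde{\boldsymbol L}))$ by applying its local factor to white noise. For each $j>j_0$, generate an independent $Y^j\sim\mathcal N(0,s_j^2I+f_j(\tilde{\boldsymbol L}))$ by Lemma B.1, with its variables $W^j_v$, its flags and its bound $t_j$. The range is $O(2^j)$. The flag probabilities are therefore $p_j=O(2^{-j})$, and $t_j=O(2^{-j/2})$, with constants that depend on $g$ and $\Delta$. The sum $S=\sum_jY^j$ converges almost surely and has law $\mathcal N(0,g(\tilde{\boldsymbol L})-\sigma^2I)$.

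*Rounding.* Each node independently draws $H_v=\sigma\chi_3$, where $\chi_3$ is the norm of a standard Gaussian vector in $\mathbb R^3$, and a uniformly shifted grid of spacing $2H_v$. Let $\rho_v(x)$ be the grid point nearest to $x$. For fixed $x$, the error $\rho_v(x)-x$ is uniform on $[-H_v,H_v]$ given $H_v$, so its unconditional law is $\mathcal N(0,\sigma^2)$. Hence $X_v=\rho_v(S_v)$ defines a vector with law exactly $\mathcal N(0,g(\tilde{\boldsymbol L}))$.

*Halting.* For $J=j_0,j_0+1,\dots$, node $v$ computes

$$S_v^J=\sum_{j\le J}Y_v^j+\sum_{j>J}W_v^j,\qquad T_J=\sum_{j>J}t_j.$$

The infinite sum in $S_v^J$ comes from its own seed. It halts with output $\rho_v(S_v^J)$ if none of its flags above level $J$ is raised and $S_v^J$ is farther than $T_J$ from every discontinuity of $\rho_v$. In that case $|S_v-S_v^J|\le T_J$, so the output equals $X_v$.

The grid is independent of $S_v^J$, and $\mathbb E[1/H_v]\le1/\sigma$. Therefore

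$$\mathbb P(R_v>r)\le\sum_{j>J}p_j+\frac{T_J}\sigma+\sum_{j\le J}\mathbb P\big(Y_v^j\text{ needs depth above }r\big). \tag{13}$$

Choosing first $J$ and then $r$ large makes the right side arbitrarily small, uniformly over graphs.

*The GMRF.* With $\gamma=\beta/(1+\beta)$,

$$(I+\beta\tilde{\boldsymbol L})^{-1}=(1-\gamma)^2I+(1-\gamma)\gamma\,\nabla_+^\top\nabla_++\sum_{j\ge1}B_jB_j^\top,$$

where

$$B_j=\sqrt{1-\gamma}\,\gamma^j\hat A^j\big[\sqrt{1-\gamma}\,I,\ \sqrt\gamma\,\nabla_+^\top\big].$$

The second term serves as level $j_0=0$. We split the first into $\sigma^2=\frac12(1-\gamma)^2$ and $s_j^2=\frac12(1-\gamma)^3\gamma^{j-1}$ for $j\ge1$.

The matrix $B_j$ has range $j+1$ and satisfies $B_jB_j^\top\preceq2\gamma^{2j}I$. The matrix $\hat A^j$ is a stochastic matrix conjugated by the square roots of the degrees, so its row sums are at most $\sqrt\Delta$. The absolute row sums of $B_j$ are thus at most $3\Delta\gamma^j$.

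We use the second sampler of Lemma B.1. The first two terms of Eq. (13) are then at most $C(\beta,\Delta)(J+1)\gamma^J$. If $r\ge4C(J+1)$, with $C$ the universal constant of that lemma, the last term is at most $Je^{-r/(2C)}$. Taking $J$ proportional to $r$ and using $\gamma\le e^{-1/(1+\beta)}$ gives the stated tail.

*Infinite graphs.* It suffices to treat a connected graph. Run the same rule with the same seeds on the subgraphs induced by growing balls around one node. Whether a node halts by round $r$ depends only on its radius-$r$ ball, so the tail bound carries over, and each output eventually equals its value on the infinite graph. The covariances converge entrywise because $g$ is a uniform limit of polynomials. The outputs on the infinite graph therefore have law $\mathcal N(0,g(\tilde{\boldsymbol L}))$. □
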